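# THE CURRENT-VOLTAGE CURVES REACHABLE BY BARRIER DESIGN IN THE ONE-DIMENSIONAL QUANTUM DRIFT-DIFFUSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary unipolar quantum drift diffusion (QDD) model is considered in one space dimension, with Dirichlet contacts and forward bias. The control is the barrier function, on whose height, sign and number of layers no restriction is imposed. For every continuous desired IV-curve on a compact voltage interval, the infimum of the uniform tracking error is computed in closed form. The error is measured over all steady states, and its infimum does not depend on the device parameters. A curve $f$ can be approximated arbitrarily well if and only if $f(0)=0$ and $f(a)\le f(b)$ whenever $a\le b$ and the logarithmic mean of $a$ and $b$ is at most two thermal voltages. Such curves are non-decreasing below two thermal voltages and can have any continuous non-negative shape above.

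**Key words.** Optimal control, quantum drift diffusion model, negative differential resistance, reachable set.

**Subject classifications.** 34B15, 49J15, 82D37, 93B03.

## 1. Introduction

The QDD model [2] adds Bohm's potential to the classical drift diffusion equations. One reason for using it is that it displays *negative differential resistance* (NDR) in simulations. Existence of steady states is shown in [3]. Uniqueness for small voltages and numerical NDR are found in [13]. In [7] NDR is observed even for single barriers and is identified as an artifact of the model; for an asymptotic study of thin barriers see [4]. Unterreiter and Volkwein [15] propose to shape the barrier function so as to obtain a desired IV-curve. For one voltage and finitely many design parameters they prove existence of minimizers and, under a constraint qualification, derive optimality conditions. Doping design for the same model is treated in [12].

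These works do not say which IV-curves a barrier can produce. We answer this question in one space dimension, under forward bias, when all bounded barrier functions are admitted. Voltages are measured in units of the thermal voltage, which is $6.6$ mV at $77$ K.

The answer has two parts. First, two different steady states can carry the same positive current only if the logarithmic mean of their voltages exceeds $2$. This holds for every barrier and every doping profile. It is a quantum counterpart of uniqueness for the classical current driven model [1], where no voltage restriction is needed. Second, there is no other obstruction to approximating a continuous IV-curve that is non-negative and vanishes at zero bias. Together the two parts give the exact optimal value of the tracking problem. In particular, the model admits NDR with any finite number of peaks and any peak-to-valley ratios. We are not aware of an earlier proof that it admits NDR at all.

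Some of the ideas have precedents. The first part is a nodal argument in the spirit of [10]. The second part imitates an electrical network by a medium of high contrast, as is done for diffusion functionals in [6]. It uses Minty's parametrization of monotone curves [11], and it moves families of points by composing elementary maps, as in [9]. The optimal value has the form familiar from uniform isotone approximation [14].

Section 2 introduces the model and compares states with equal current. Section 3 contains the main theorem and the lower bound for the error. Nearly optimal barriers are constructed in Section 4. Three technical proofs are deferred to the appendix.

## 2. The quantum drift diffusion model

**2.1. The model equations.** Let $W=\,]0,L[$. Throughout we assume

$$L,\ \varepsilon,\ \lambda,\ \rho_0,\ \rho_L,\ M>0,\qquad C\in L^\infty(W). \tag{A1}$$

For a barrier function $B\in L^\infty(W)$ and a bias $U\in[0,M]$, the scaled model [15, (2.3)] with $F_D=V_D$ is

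$$\rho^2F'=J,\qquad \varepsilon^2\rho''=\rho\,(\log\rho^2+V+B-F),\qquad -\lambda^2V''=\rho^2-C, \tag{2.1a}$$

$$F(0)=V(0)=0,\qquad F(L)=V(L)=U,\qquad \rho(0)=\rho_0,\qquad \rho(L)=\rho_L. \tag{2.1b}$$

Here $\rho^2$ is the electron density, $V$ the electrostatic potential, $F$ the quasi-Fermi potential and $C$ the doping profile. The unknown constant $J$ is the current.

Solutions are understood in $H^1(W)^3$ with $\rho\ge0$. Then $\rho\in W^{2,\infty}(W)$ and $\rho''\le K\rho$ for some constant $K$. A zero of $\rho$ would be a double zero, which Gronwall's lemma excludes. Hence $\rho>0$ and $F,\rho,V\in C^1(\overline W)$. Moreover $J\ge0$, with equality exactly if $U=0$.

Since solutions are not known to be unique, we keep track of all of them.

**DEFINITION 2.1.** The *characteristic* $\mathcal C(B)$ is the set of pairs $(U,J)\in[0,M]\times[0,\infty[$ for which (2.1) has a solution.

**2.2. The equilibrium density as a control.** Let $N,G\in L^\infty(W)$ with $\operatorname{ess\,inf}N>0$. We consider $H^1$ solutions with $\varphi>0$ of

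$$N\varphi^2F'=J,\qquad \varepsilon^2(N\varphi')'=N\varphi\,(\log\varphi^2+v-F+G),\qquad -\lambda^2v''=N(\varphi^2-1), \tag{2.2}$$

with $F(0)=v(0)=0$, $F(L)=v(L)=U$ and $\varphi(0)=\varphi(L)=1$. The corresponding set of pairs $(U,J)$ with $U\in[0,M]$ is denoted by $\mathcal C(N,G)$.

Suppose that $N$ is smooth on $\overline W$ with $N(0)=\rho_0^2$ and $N(L)=\rho_L^2$. Let $V_N\in H^1_0(W)$ solve $-\lambda^2V_N''=N-C$, and put

$$B_N=\varepsilon^2\frac{(\sqrt N)''}{\sqrt N}-\log N-V_N .$$

The usual ground state substitution $\rho=\sqrt N\varphi$, $V=V_N+v$ turns (2.1) into (2.2) with $G=B-B_N$. Therefore

$$\mathcal C(B)=\mathcal C(N,B-B_N). \tag{2.3}$$

The next two lemmas are proved in the appendix.

**LEMMA 2.2.** *Let $K^{-1}\le N_k\le K$ and $N_k\to N$ a.e., and let $G_k\to G$ weakly\* in $L^\infty(W)$. Then every sequence $(U_k,J_k)\in\mathcal C(N_k,G_k)$ has a subsequence converging to a point of $\mathcal C(N,G)$. In particular, $\mathcal C(B)$ is compact.*

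**LEMMA 2.3.** *For $0\le a\le b\le M$ there is a connected subset of $\mathcal C(B)$ whose projection onto the $U$-axis is $[a,b]$.*

**2.3. States with equal current.** The logarithmic mean of $a,b>0$ is

$$\Lambda(a,b)=\int_0^1a^{1-t}b^t\,dt .$$

It equals $(b-a)/(\log b-\log a)$ for $a\ne b$. It is symmetric and strictly increasing in each argument. We set $\Lambda(0,b)=0$.

**THEOREM 2.4.** *Suppose (A1) and $B\in L^\infty(W)$. If two different solutions of (2.1), with biases $U_1$ and $U_2$, have the same current $J>0$, then $\Lambda(U_1,U_2)>2$.*

*Proof.* Assume $\Lambda(U_1,U_2)\le2$. For the two solutions $(F_i,\rho_i,V_i)$ put

$$\psi=\rho_2/\rho_1,\qquad D=V_2'-V_1',\qquad z=\log\psi^2+(V_2-F_2)-(V_1-F_1).$$

These functions are $C^1$. At both contacts $\psi=1$ and $z=0$. From (2.1a) we obtain

$$\varepsilon^2(\rho_1^2\psi')'=\rho_1\rho_2\,z,\qquad \lambda^2D'=\rho_1^2(1-\psi^2), \tag{2.4}$$

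$$z'=(\log\psi^2)'+D+F_1'-F_2',\qquad F_2'=\psi^{-2}F_1'. \tag{2.5}$$

In the variable $t=F_1(x)$ we have $d\psi/dt=\rho_1^2\psi'/J$. Thus $\psi$ is a convex function of $t$ on every interval where $z\ge0$.

*Step 1. The function $\psi-1$ has finitely many zeros.* Suppose they accumulate at $x_*$. By Rolle's theorem and (2.4), the zeros of $\psi'$, of $z$ and of $z'$ accumulate there too. Then (2.5) gives $D(x_*)=0$. So $(\rho_i,\rho_i',V_i-F_i,V_i')$ agree at $x_*$ for $i=1,2$. By (2.1a) both quadruples solve the same first-order system, whose right-hand side is locally Lipschitz in the unknowns. Hence the two solutions coincide, a contradiction.

*Step 2. Let $x_0<x_1$ be consecutive zeros of $\psi-1$, with $\psi>1$ between them and $z(x_0)\ge0$. Then $z(x_1)<0$.*

By (2.4), $D$ is strictly decreasing on $[x_0,x_1]$. If $D(x)\ge0$ at a point of this interval, then integration of (2.5) gives $z(x)\ge z(x_0)+\log\psi(x)^2\ge0$. Hence $D<0$ wherever $z<0$.

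Since $\psi$ exceeds its boundary values, it is not convex in $t$. So $z$ is negative somewhere in $]x_0,x_1[$. Let

$$s=\sup\{x\in\,]x_0,x_1[\ :\ z(x)<0\}.$$

Then $D<0$ on $[s,x_1]$. Suppose $z(x_1)\ge0$, so that $z(s)=0$ and $z\ge0$ on $[s,x_1]$.

If $s=x_1$, then $z'(x_1)=2\psi'(x_1)+D(x_1)<0$. Thus $z>0$ immediately to the left of $x_1$, contrary to the definition of $s$. Therefore $s<x_1$.

Put $u_i=F_i(x_1)-F_i(s)$. Then $0<u_2<u_1$ and $u_i\le U_i$. Integrating (2.5) over $[s,x_1]$ yields

$$2\log\psi(s)<u_1-u_2 .$$

On $[s,x_1]$ the function $\psi$ is convex in $t$ and lies below its chord. Consequently

$$u_2=\int_{F_1(s)}^{F_1(x_1)}\psi^{-2}\,dt\ \ge\ u_1\int_0^1\frac{d\sigma}{\big((1-\sigma)\psi(s)+\sigma\big)^2}=\frac{u_1}{\psi(s)} .$$

Together these inequalities give $2\log(u_1/u_2)<u_1-u_2$. Hence $2<\Lambda(u_1,u_2)\le\Lambda(U_1,U_2)$, a contradiction.

*Step 3.* Exchanging the two solutions replaces $(\psi,z)$ by $(1/\psi,-z)$. We may thus assume $\psi>1$ on the first nodal interval $]0,x_1[$. Step 2 gives $z(x_1)<0$.

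If $x_1<L$, then $\psi'(x_1)\le0$, and $\rho_1^2\psi'$ is strictly decreasing near $x_1$. So $\psi<1$ on the next nodal interval, and Step 2 applies there with the solutions exchanged. By induction $z\neq0$ at the right end of every nodal interval. This contradicts $z(L)=0$. □

## 3. The optimal control problem

Let the desired IV-curve satisfy

$$f\in C([0,M]). \tag{A2}$$

We consider the tracking problem

$$\inf_{B\in L^\infty(W)}\mathcal E(B),\qquad \mathcal E(B)=\max_{(U,J)\in\mathcal C(B)}|J-f(U)|, \tag{P}$$

and call $f$ *reachable* if the infimum is zero.

For $a,b\in[0,M]$ define the partial order

$$a\preceq b\quad:\Longleftrightarrow\quad a\le b\ \text{ and }\ a\,e^{-a/2}\le b\,e^{-b/2}.$$

For $a<b$ this means $\Lambda(a,b)\le2$. Put

$$\Delta(f)=\max\Big\{f(0),\ -\min_{[0,M]}f,\ \tfrac12\max_{a\preceq b}\big(f(a)-f(b)\big)\Big\}.$$

**THEOREM 3.1.** *Suppose (A1) and (A2). Then the infimum in (P) equals $\Delta(f)$. It does not change if $B$ is restricted to $C_c^\infty(W)$, or to step functions taking at most two values.*

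*Proof of the inequality $\mathcal E(B)\ge\Delta(f)$.* Let $\delta=\mathcal E(B)$. By Lemma 2.3, every bias in $[0,M]$ admits a solution. Since $J=0$ at $U=0$ and $J\ge0$ always, we have $f(0)\le\delta$ and $f\ge-\delta$.

Suppose that $a\preceq b$ and $f(a)-f(b)>2\delta$. Choose $j$ with

$$0\le f(b)+\delta<j<f(a)-\delta .$$

All currents at bias $a$ exceed $j$, and all currents at the biases $0$ and $b$ are below $j$. Lemma 2.3, applied to $[0,a]$ and to $[a,b]$, gives points $(U_1,j)$ and $(U_2,j)$ of $\mathcal C(B)$ with $0<U_1<a<U_2<b$. Then $\Lambda(U_1,U_2)<\Lambda(a,b)\le2$, contradicting Theorem 2.4. □

The opposite inequality for the infimum is proved in Section 4.

**COROLLARY 3.2.** *Suppose (A1).*

a) *A function $f\in C([0,M])$ is reachable if and only if $f(0)=0$ and $f(a)\le f(b)$ whenever $a\preceq b$.*

b) *If $M>2$, every continuous $f:[2,M]\to[0,\infty[$ is the restriction of a reachable curve.*

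c) *If $\mathcal C(B)$ is the graph of a function, this function is strictly increasing on $[0,\min\{2,M\}]$.*

d) *If $0<a<b<M$ and $\Lambda(a,b)>2$, there are barriers with two solutions of equal current whose biases are arbitrarily close to $a$ and $b$. Thus Theorem 2.4 is sharp.*

*Proof.* Part a) restates $\Delta(f)=0$, because $0\preceq b$ for all $b$.

For b), note that distinct points of $[2,M]$ are incomparable. For $a\in[0,2]$, the set $\{b\in[2,M]:a\preceq b\}$ is an interval $[2,\beta(a)]$, where $\beta$ is continuous and non-increasing with $\beta(2)=2$. The extension $f(a)=\frac a2\min_{[2,\beta(a)]}f$ is continuous and satisfies the condition in a).

In c) the function is continuous by Lemma 2.2 and reachable by definition. On $[0,\min\{2,M\}]$ it is non-decreasing by a) and injective by Theorem 2.4.

For d) take $f(U)=Ue^{-U/\Lambda(a,b)}$, which is reachable by a). It crosses the level $f(a)=f(b)$ transversally at $a$ and at $b$. Apply Lemma 2.3 on small intervals around these points to a barrier with sufficiently small error. □

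**REMARK 3.3.** The number $\Delta(f)$ bounds the error from below for every set of admissible barriers, including the finite-dimensional ones of [15]. To approach it we use very high barriers, very deep wells and very thin layers. The upper bound is therefore a statement about the model and not about manufacturable devices. We do not claim that solutions are unique for these barriers; the estimate holds for all solutions. Theorem 2.4 does not exclude several currents at one small bias.

## 4. Construction of nearly optimal barriers

We replace (2.2) by a finite network, program this network, and then return to barriers.

**4.1. Chains.** The network has two kinds of elements:

- a *link* has parameters $(\tau,r)\in\,]0,\infty[\,\times[0,\infty[$;
- a *well* has parameters $(m,\theta,\ell)\in\,]0,\infty]\,\times\,]0,1[\,\times[0,\infty[$.

A well stands for two thin layers at distance $\ell$ that share the equilibrium charge $m$ in the ratio $\theta:(1-\theta)$. The variables $w$ and $D$ below stand for $v-F$ and the rescaled derivative of $v$.

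**DEFINITION 4.1.** A *chain* is a finite alternating sequence of links and wells that begins and ends with a link. A *state* with current $J\ge0$ assigns a pair $(w,D)$ to each junction and to both ends, and a number $\varphi>0$ to each well. We require $w=0$ at the left end.

The pair $(w,D)$ on the left of an element and the pair $(\hat w,\hat D)$ on its right must be related as follows. For a well, with $q=\hat D-D$ and $q/\infty=0$,

$$\hat w=w+\ell(D+\theta q),\qquad \theta w+(1-\theta)\hat w=-\log\varphi^2,\qquad \varphi^2=1-q/m. \tag{4.1}$$

For a link,

$$\hat D=D,\qquad \hat w=w+\tau D-d,\qquad d=\frac{rJ}{\varphi_-\varphi_+}. \tag{4.2}$$

Here $\varphi_\pm$ belong to the adjacent wells, and a missing well counts as $\varphi=1$. The *bias* of the state is the sum of the drops $d$.

**PROPOSITION 4.2.** *For every chain having a link with $r>0$ there are positive step functions $N_h$, defined for small $h>0$, with the following property. Every sequence $(U_h,J_h)\in\mathcal C(N_h,0)$ with $h\to0$ has a subsequence converging to the bias and current of a state of the chain.*

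The proof is given in the appendix.

**4.2. Blocks.** A *block* is a finite alternating sequence that begins with a link and ends with a well, and in which every link with $r>0$ lies between two wells with $m=\infty$. Its *resistance* is the sum of the parameters $r$.

States of a block are defined by (4.1) and (4.2), with no condition at the left end. The pairs at the left and right ends are the *input* and the *output*. In a block $d=rJ$ on every link, whatever is attached to it. A concatenation of blocks is a block.

**LEMMA 4.3.** *Consider two states of a block with the same current and with inputs on the line $w=0$. Their outputs satisfy*

$$|w_1-w_2|\le|(w_1+D_1)-(w_2+D_2)|.$$

*Proof.* Let brackets denote differences between the two states. Across a link, $[w][D]$ increases by $\tau[D]^2$. Across a well, (4.1) gives

$$[\hat w][\hat D]-[w][D]=\ell\,[D+\theta q]^2-[q][\log\varphi^2]\ \ge0 .$$

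Since $[w][D]=0$ at the input, $[w][D]\ge0$ at the output. □

Fix $\bar J>0$, put $Z=[0,\bar J]\times\mathbb R^2$, and use the maximum norm on $\mathbb R^2$. Let $\Phi$ be a continuous map from a relatively open subset of $Z$ to $\mathbb R^2$. We call $\Phi$ *realizable* if for each compact subset $S$ of its domain and each $\delta>0$ there is a block of resistance at most $\delta$ with this property: for every $(J,P)\in S$, some state has current $J$, input $P$ and output within $\delta$ of $\Phi(J,P)$.

Locally uniform limits of realizable maps are realizable. So are compositions at fixed $J$. To see this, realize the second map on a compact neighbourhood of the image of $S$, realize the first with a sufficiently small error, and concatenate.

**LEMMA 4.4.** *The maps sending $(J,w,D)$ to the following pairs are realizable:*

a) $(w+\tau D,\,D)$ *and* $(w,\,D+m(1-e^{-w}))$*, for* $\tau,m>0$;

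b) $(tw,\,D/t)$*, for* $t\ne0$;

c) $(w+aJ,\,D)$*, for* $a\in\mathbb R$;

d) $(w,\,D+g(J))$ *and* $(w+g(J),\,D)$*, for continuous $g$ with* $g(0)=0$;

e) $\big(w,\ D+e^{(w-c(J))/\eta}-e^{-c(0)/\eta}\big)$*, for continuous $c$ and* $\eta>0$;

f) $\big(w-\eta\log\frac{c(J)-D}{c(0)},\ D\big)$ *on* $\{D<c(J)\}$*, for continuous $c$ with $c(0)>0$, and* $\eta>0$.

*Proof.* a) Use a link $(\tau,0)$ followed by a well $(m,\frac12,0)$, and let $m\to0$ or $\tau\to0$. In the other parts, a well not preceded by a specified link is preceded by a link $(\tau,0)$ with $\tau\to0$.

b) For a well $(\infty,\theta,\ell)$ with $\ell>0$, the relations (4.1) read

$$\hat w=tw,\qquad \hat D=\frac Dt-\frac{w}{\theta(1-\theta)\ell},\qquad t=-\frac{\theta}{1-\theta}.$$

Letting $\ell\to\infty$ gives all $t<0$. Compositions give all $t>0$.

c) Let $a>0$ and $t<0$. Place a link $(\tau,a|t|)$ between two wells as in b), the first with ratio $t$ and the second with ratio $1/t$. As $\tau\to0$ and $\ell\to\infty$, the output tends to $(w+aJ,D)$. The resistance $a|t|$ is arbitrarily small if $t$ is chosen first. Conjugation with $(-w,-D)$ changes the sign of $a$.

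d) Apply in turn b) with $t$, c) with $-a$, the second map in a), c) with $a$, and b) with $1/t$. The result is

$$\big(w,\ D+tm\,(1-e^{aJ-tw})\big). \tag{4.3}$$

Let $t\to0$ with $tm=-\gamma$ fixed. This gives $(w,D+\gamma(e^{aJ}-1))$ for any real $\gamma$. By Weierstrass' theorem, sums of such functions of $J$ approximate every continuous $g$ with $g(0)=0$. For the second map, add $g/\tau$ to $D$, apply the first map in a), subtract $g/\tau$ from $D$, and let $\tau\to0$.

e) Take (4.3) with $a=0$, $t=-1/\eta$ and $m=\eta e^{-c(0)/\eta}$. Add $c(0)-c(J)$ to $w$ before this map and subtract it afterwards.

f) For a well $(m,\frac12,\ell)$ with $m<\infty$ and $\ell>0$, the relations (4.1) are equivalent to

$$D+\frac q2+\frac2\ell\Big(w+\log\big(1-\tfrac qm\big)\Big)=0,\qquad \hat w=-w-2\log\big(1-\tfrac qm\big).$$

Let $(w,D)$ range in a compact subset of $\{1+2D/m>0\}$. For large $\ell$, the intermediate value theorem gives a solution $q=-2D+O(1/\ell)$, uniformly on this set. Hence $(-w-2\log(1+2D/m),\,-D)$ is realizable.

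Precede this map by b) with $t=-2/\eta$, follow it by b) with $-1/t$, and take $m=\eta c(0)$. We obtain $(w-\eta\log(1-D/c(0)),\,D)$. Finally, add $c(0)-c(J)$ to $D$ before this map and subtract it afterwards. □

A compact set $S\subset Z$ is called *attainable* if for each $\delta>0$ there is a block of resistance at most $\delta$ with this property: for every $(J,P)\in S$, some state has current $J$, input on the line $w=0$ and output within $\delta$ of $P$.

Compact subsets of $\{w=0\}$ are attainable, since the identity is realizable. Attainability is preserved under passing to compact subsets, under realizable maps defined on the set, and under uniform approximation of the points at fixed $J$.

**LEMMA 4.5.** *Let $P_k=(w_k,D_k):[0,\bar J]\to\mathbb R^2$, $0\le k\le n$, be continuous with $P_0(0)=0$. Assume that $w_k(J)$ and $D_k(J)$ increase strictly with $k$ for every $J$. Then the union of the graphs of the $P_k$ is attainable.*

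*Proof.* By Lemma 4.4-d) we may assume $P_0\equiv0$. Let $S_k(\sigma)$ consist of the graphs of $P_0,\dots,P_k$ together with the points $(J,w_k,D_k+s)$, $0\le s\le\sigma$. We show by induction that $S_k(\sigma)$ is attainable for every $\sigma$. For $k=0$ it lies in $\{w=0\}$.

Assume the claim for $k$. Apply Lemma 4.4-f) with $c=D_{k+1}$ to the graphs of $P_0,\dots,P_k$ and to the points

$$\big(J,\ w_k,\ D_{k+1}-\eta e^{-s/\eta}\big),\qquad 0\le s\le\sigma .$$

For small $\eta$ these points lie in some $S_k(\sigma')$. As $\eta\to0$, the images of the graphs converge uniformly to the graphs themselves. The images of the other points converge uniformly to $(J,w_k+s,D_{k+1})$. So the graphs, together with horizontal segments of this form and of any length, are attainable.

Now apply Lemma 4.4-e) with $c=w_{k+1}$ to the graphs and to the points

$$\big(J,\ w_{k+1}+\eta\log(s+\eta),\ D_{k+1}\big),\qquad 0\le s\le\sigma .$$

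For small $\eta$ these points lie on such horizontal segments. We have $w_i<w_{k+1}$ for $i\le k$ and $w_{k+1}(0)>0$, so the graphs are again unchanged in the limit $\eta\to0$. The other images converge uniformly to $(J,w_{k+1},D_{k+1}+s)$. Hence $S_{k+1}(\sigma)$ is attainable. □

Let $\mathcal P$ be the set of continuous functions $p:[0,M]\times[0,\bar J]\to\mathbb R$ with $p(0,0)=0$ and

$$0\le p(d',J)-p(d,J)\le d'-d\qquad\text{for }d\le d'. \tag{4.4}$$

**PROPOSITION 4.6.** *For $p\in\mathcal P$ and $\delta>0$ there is a block of resistance at most $\delta$, ending in a well with $m<\infty$ and $\ell=0$, with the following property. If a state has current $J\in[0,\bar J]$, input on the line $w=0$, and output $(w,D)$ with $d=w+D\in[0,M]$, then*

$$|w-p(d,J)|\le\delta .$$

*Proof.* Replacing $p$ by $(1-\eta)p+\eta d/2$ with small $\eta$, we may assume that $p$ and $d-p$ increase strictly with $d$. Put $d_k=kM/n$ and

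$$P_k(J)=\big(p(d_k,J),\ d_k-p(d_k,J)\big).$$

Lemma 4.5 provides a block attaining these points within $\delta'$. Append a link $(\tau,0)$ and a well $(m,\frac12,0)$, with $\tau$ and $m$ so small that the error is at most $2\delta'$.

Given a state as in the assertion, choose $k$ with $|d-d_k|\le M/n$. Compare it with a state of the same current whose output is within $2\delta'$ of $P_k(J)$. Lemma 4.3 and (4.4) give

$$|w-p(d,J)|\le 2M/n+6\delta' .$$

It remains to choose $n$ large and $\delta'$ small. □

**4.3. The upper bound.** The order $\preceq$ enters the construction only through the next lemma.

**LEMMA 4.7.** *Let $\delta>\Delta(f)$ and $\bar J>0$. There is $p\in\mathcal P$ such that, for $(d,J)\in[0,M]\times[0,\bar J]$, the equation $Je^{p(d,J)/2}=d$ implies $|J-f(d)|<\delta$.*

*Proof.* It suffices to achieve

$$Je^{p/2}<d\ \text{ if }\ f(d)\ge J+\delta,\qquad\quad Je^{p/2}>d\ \text{ if }\ f(d)\le J-\delta. \tag{4.5}$$

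First fix $J$ and consider the compact sets $A_+=\{f\ge J+\delta\}$ and $A_-=\{f\le J-\delta\}$. Since $f(0)<\delta$, we have $0\notin A_+$.

If $J=0$, then $A_-$ is empty because $f>-\delta$, and $p_0\equiv0$ satisfies (4.5). If $J>0$ and $A_+$ is empty, a large constant $p_J$ does. Otherwise set

$$p_J(d)=\min_{a\in A_+}\Big(2\log\frac aJ+(d-a)^+\Big)-\gamma,\qquad\gamma>0 .$$

This function satisfies (4.4) and the first condition in (4.5).

For $a\in A_+$ and $b\in A_-$ we have $f(a)-f(b)>2\Delta(f)$, so $a\preceq b$ fails. Thus either $b<a$, or $a<b$ and $ae^{-a/2}>be^{-b/2}$. In both cases

$$a\,e^{(b-a)^+/2}>b .$$

By compactness, the second condition in (4.5) holds for small $\gamma$.

Again by compactness, $p_J$ satisfies (4.5) for all currents in a neighbourhood of $J$. For $J>0$ we take this neighbourhood to exclude $0$. Conditions (4.4) and (4.5) are preserved under convex combinations of the values of $p$. A finite partition of unity in $J$ therefore combines the $p_J$ into the required function. □

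*Completion of the proof of Theorem 3.1.* Let $\delta>\Delta(f)$ and $\delta_1>0$, and put $J_*=\max|f|+\delta$. Choose $r_0>0$ such that

$$|U-d|\le2r_0J_*\quad\text{implies}\quad|f(U)-f(d)|\le\delta_1 .$$

Set $\bar J=M/r_0$ and take $p$ from Lemma 4.7. By compactness there is $\delta_2\in\,]0,r_0]$ such that, for $(d,J)\in[0,M]\times[0,\bar J]$,

$$Je^{w/2}=d\ \text{ and }\ |w-p(d,J)|\le\delta_2\quad\text{imply}\quad|J-f(d)|<\delta. \tag{4.6}$$

Take the block of Proposition 4.6 for $p$ and $\delta_2$, and let $R\le r_0$ be its resistance. Extend it to a chain by appending a link $(1,1)$, a well $(\infty,\frac12,0)$ and a link $(1,r_0)$.

Consider any state of this chain with bias $U\le M$, and let $(w,D)$ be the output of the block. The last well of the block has $\varphi^2=e^{-w}$. At the appended well, (4.1) forces $\varphi=1$ and makes the first component vanish on both sides. The drop $d$ on the link $(1,1)$ therefore satisfies

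$$d=w+D,\qquad d=Je^{w/2},\qquad U=d+(R+r_0)J .$$

In particular $d\in[0,M]$ and $J\le\bar J$. Proposition 4.6 and (4.6) give $|J-f(d)|<\delta$. Then $J\le J_*$, and by the choice of $r_0$,

$$|J-f(U)|<\delta+\delta_1 . \tag{4.7}$$

By Proposition 4.2, inequality (4.7) holds on all of $\mathcal C(N_h,0)$ for small $h$. Fix such an $h$. Approximate $N_h$ a.e. by smooth functions $N$ with boundary values $\rho_0^2$ and $\rho_L^2$, uniformly bounded above and away from zero. By Lemma 2.2 and (2.3), inequality (4.7) holds on $\mathcal C(N,0)=\mathcal C(B_N)$ for one such $N$.

Finally, $B_N$ is the weak\* limit of a sequence in $C_c^\infty(W)$. It is also the weak\* limit of a sequence of step functions with values $\pm\|B_N\|_{L^\infty(W)}$. Lemma 2.2 transfers (4.7) to the characteristics of late members of both sequences. Letting $\delta\downarrow\Delta(f)$ and $\delta_1\downarrow0$ finishes the proof. □

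## Appendix A.

**A.1. Proof of Lemma 2.2.** All bounds below are uniform in $k$. We have $0\le F_k\le M$. From $-\lambda^2v_k''\ge-K$ we obtain a lower bound for $v_k$. Testing the second equation in (2.2) with $(\varphi_k-c)^+$, for a large constant $c$, gives $\varphi_k\le c$. Hence $v_k$ is bounded in $W^{2,\infty}(W)$. Testing with $(c'-\varphi_k)^+$, for a small constant $c'>0$, gives $\varphi_k\ge c'$.

It follows that $J_k$ is bounded and that $F_k$, $\varphi_k$ and $N_k\varphi_k'$ are bounded in $W^{1,\infty}(W)$. Along a subsequence these functions, as well as $v_k$ and $v_k'$, converge uniformly. Since $N_k^{\pm1}\to N^{\pm1}$ in $L^1(W)$, we can pass to the limit in (2.2). □

**A.2. Proof of Lemma 2.3.** Use (2.3) with a fixed smooth $N$, and let

$$X=\{F\in C(\overline W):0\le F\le M\}.$$

For given $(U,F)\in[a,b]\times X$, the last two equations of (2.2) have exactly one solution $(\varphi,v)$ with $\varphi>0$ and the prescribed boundary values. It is given by the minimizer of the quantum energy, which is strictly convex in the density; see [3] and [15, Appendix A.1].

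The bounds for $\varphi$ and $v$ in A.1 use only $0\le F\le M$. Together with uniqueness they show that $\varphi\in C(\overline W)$ depends continuously on $(U,F)$. Hence

$$T(U,F)(x)=U\int_0^x\frac{d\xi}{N\varphi^2}\Big/\int_0^L\frac{d\xi}{N\varphi^2}$$

defines a continuous map $[a,b]\times X\to X$ with precompact range.

We use the continuation form of Schauder's theorem [5, 8]. It states that, for such a map on a closed bounded convex subset $X$ of a Banach space, the set $\{(U,F):T(U,F)=F\}$ has a connected subset meeting both $\{a\}\times X$ and $\{b\}\times X$. Its elements solve (2.2), and the current $J=U/\int_0^L(N\varphi^2)^{-1}d\xi$ is continuous on it. □

**A.3. Proof of Proposition 4.2.** Put $y=x/h^2$ and $N_h(x)=\lambda^2h^{-4}\nu(y)$. Starting at $y=0$, we define $\nu$ element by element.

- A link occupies an interval of length $\tau$, on which $\nu=\tau h^6/(\lambda^2(r+h))$.
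- A well occupies three intervals of lengths $h$, $\ell$ and $h$, on which $\nu$ equals $\theta m_h/h$, $h$ and $(1-\theta)m_h/h$, respectively. Here $m_h=m$ if $m<\infty$, and $m_h=1/h$ otherwise.

The chain ends at a point $Y_h=O(1)$. On the remaining interval $]Y_h,L/h^2[$, called the *lead*, we set $\nu=1$.

Primes now denote $y$-derivatives. With $D=v'$ and $w=v-F$, system (2.2) with $G=0$ becomes

$$\varepsilon^2h^{-4}(\nu\varphi')'=\nu\varphi\,(\log\varphi^2+w), \tag{A.1}$$

$$D'=-\nu(\varphi^2-1),\qquad w'=D-F',\qquad F'=\frac{h^6J}{\lambda^2\nu\varphi^2}. \tag{A.2}$$

At both ends $\varphi=1$ and $w=0$. Below, $K$ denotes constants independent of $h$ and of the solution.

*Step 1. Energy inequality.* Multiply (A.1) by $\varphi-1/\varphi$ and integrate. By (A.2),

$$\int\nu(\varphi^2-1)w=\int Dw'=\int D^2-\int DF' .$$

Since $F'\ge0$ and $\int F'\le M$, we obtain

$$E:=\varepsilon^2h^{-4}\int\nu\varphi'^2+\int\nu(\varphi^2-1)\log\varphi^2+\int D^2\ \le\ M\|D\|_\infty . \tag{A.3}$$

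On each well, $\int\nu\le K/h$ and $\int1/\nu\le K/h$. The Cauchy-Schwarz inequality gives

$$\operatorname{osc}\varphi\le K(h^3E)^{1/2}\quad\text{on each well}. \tag{A.4}$$

*Step 2. Bound for $E$ and $D$.* For every $\eta>0$ there is $K_\eta$ such that $|s-1|\le K_\eta+\eta(s-1)\log s$ for all $s>0$. Let $I$ be a link or a unit interval in the lead. For small $h$ we have $\int_I\nu\le1$, and therefore

$$\sup_I|D|\le\frac1{|I|}\int_I|D|+\int_I|D'|\le KE^{1/2}+K_\eta+\eta E .$$

Now consider a well. If $\varphi-1$ has no zero there, then $D$ is monotone on the well and is bounded by its values on the adjacent links. Otherwise (A.4) bounds $|\varphi-1|$, and the variation of $D$ on the well is at most

$$Kh^{-1}\big((h^3E)^{1/2}+h^3E\big)\le K(E^{1/2}+h^2E).$$

Altogether $\|D\|_\infty\le K_\eta+KE^{1/2}+(\eta+Kh^2)E$. Take $\eta=1/(4M)$ and $h$ small. Then (A.3) yields

$$E+\|D\|_\infty\le K .$$

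*Step 3. Bounds for $w$, $\varphi$ and $J$.* Since $w(0)=0$, (A.2) gives $|w|\le K$ on $[0,Y_h]$. On the lead, (A.3) and $\varphi(L/h^2)=1$ give $|\varphi-1|\le Kh$. The maximum principle for (A.1) on $[0,Y_h]$ now shows $K^{-1}\le\varphi\le K$.

On a link,

$$F'=\frac{(r+h)J}{\tau\varphi^2}. \tag{A.5}$$

As one link has $r>0$ and $U\le M$, we get $J\le K$. Hence the increment of $F$ is $O(h^5)$ on each well and $O(h^4)$ on the lead.

*Step 4. The limit on links.* Pass to a subsequence along which $U$, $J$ and the values of $w$, $D$, $\varphi$ at all junctions and at both ends of the chain converge. By (A.4), $\varphi$ tends to a positive constant on each well. At $y=0$ and $y=Y_h$ it tends to $1$.

On a link, $\nu$ is constant and of size $O(h^5)$. Thus $D'=O(h^5)$ and $\varphi''=O(h^4)$. So $\varphi$ converges to the affine function with end values $\varphi_-$ and $\varphi_+$. By (A.5), the increment of $F$ tends to $rJ/(\varphi_-\varphi_+)$. This proves (4.2) and shows that $U$ tends to the sum of the drops.

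Moreover, $\varphi'$ is bounded on links. The continuous flux $h^{-4}\nu\varphi'$ is therefore $O(h)$ at every junction.

*Step 5. The limit on wells.* Let $\varphi_h$ be the value of $\varphi$ at the left end of a well, and put $q_h=m_h(1-\varphi_h^2)$. By (A.4) and $m_h\le K/h$, the increments of $D$ over the three parts of the well are

$$\theta q_h+O(h^{1/2}),\qquad O(h),\qquad(1-\theta)q_h+O(h^{1/2}).$$

Hence $q_h\to q=\hat D-D$ and $\varphi_h^2\to1-q/m$.

On the middle part, the function $D$ tends uniformly to $D+\theta q$. On the two outer parts, $w$ varies by $O(h)$. This gives $\hat w=w+\ell(D+\theta q)$.

Finally, integrate (A.1) over the well and divide by $m_h$. The left-hand side tends to zero by Step 4. The right-hand side tends to

$$\varphi\,\big(\log\varphi^2+\theta w+(1-\theta)\hat w\big).$$

Thus (4.1) holds, and the limit is a state of the chain. □

## REFERENCES

[1] F. Alabau, *Structural properties of the one-dimensional drift-diffusion models for semiconductors*, Trans. Amer. Math. Soc., 348, 823-871, 1996.

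[2] M. G. Ancona and G. J. Iafrate, *Quantum correction to the equation of state of an electron gas in a semiconductor*, Phys. Rev. B, 39, 9536-9540, 1989.

[3] N. Ben Abdallah and A. Unterreiter, *On the stationary quantum drift diffusion model*, Z. angew. Math. Phys., 49, 251-275, 1998.

[4] J. P. Black, C. J. W. Breward and P. D. Howell, *Quantum mechanical effects in continuum charge flow models*, IMA J. Appl. Math., 82, 251-279, 2017.

[5] F. E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., 4, 183-191, 1960.

[6] M. Camar-Eddine and P. Seppecher, *Closure of the set of diffusion functionals with respect to the Mosco-convergence*, Math. Models Methods Appl. Sci., 12, 1153-1176, 2002.

[7] T. Höhr, A. Schenk, A. Wettstein and W. Fichtner, *On density-gradient modeling of tunneling through insulators*, IEICE Trans. Electron., E86-C, 379-384, 2003.

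[8] J. Leray and J. Schauder, *Topologie et équations fonctionnelles*, Ann. Sci. École Norm. Sup., 51, 45-78, 1934.

[9] Q. Li, T. Lin and Z. Shen, *Deep learning via dynamical systems: an approximation perspective*, J. Eur. Math. Soc., 25, 1671-1709, 2023.

[10] J. Mallet-Paret and H. L. Smith, *The Poincaré-Bendixson theorem for monotone cyclic feedback systems*, J. Dynam. Differential Equations, 2, 367-421, 1990.

[11] G. J. Minty, *Monotone networks*, Proc. Roy. Soc. London Ser. A, 257, 194-212, 1960.

[12] R. Pinnau, S. Rau, F. Schneider and O. Tse, *The semi-classical limit of an optimal design problem for the stationary quantum drift-diffusion model*, arXiv:1402.5518, 2014.

[13] R. Pinnau and A. Unterreiter, *The stationary current-voltage characteristics of the quantum drift-diffusion model*, SIAM J. Numer. Anal., 37, 211-245, 1999.

[14] V. A. Ubhaya, *Isotone optimization I*, J. Approx. Theory, 12, 146-159, 1974.

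[15] A. Unterreiter and S. Volkwein, *Optimal control of the stationary quantum drift-diffusion model*, Commun. Math. Sci., 5, 85-111, 2007.
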